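# On the Label Threshold of Semi-supervised Expectation Maximization with Unknown Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labeled samples pull each step of the Expectation Maximization (EM) algorithm toward the true parameters. We ask how strong this pull must be to give convergence from every initialization when the weights, means and covariances of a $K$-component Gaussian mixture are all learned. We study population EM. The answer depends on $T$, the number of labeled samples in the rarest class divided by the number of unlabeled samples. The worst-case threshold is $T=K-2+O(K^{-1/2})$. Above it, EM converges globally in every dimension, with no separation or conditioning assumption. Below $K-2$, EM can be attracted to a solution that misclassifies nearly all unlabeled data. In dimension $d$, a ratio of order $\sqrt d+\log K$ also suffices, and the exponent of $d$ is optimal. For general exponential families no threshold exists, even with three equally weighted components.

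## I. Introduction

The likelihood of a mixture model can have many local maxima, so the output of EM depends on where it starts. When every sample is labeled this difficulty disappears, because one step reaches the maximum. Sula and Zheng [1] studied the intermediate case, in which a fraction $\gamma$ of the samples is labeled. They showed that labels multiply the one-step error of component $k$ by

$$\beta_k=\frac{c_k}{\frac{\gamma\pi_k}{1-\gamma}+c_k},\tag{1}$$

where $\pi_k$ is the class weight and $c_k$ is the share of the unlabeled data assigned to the component. The factor is exact for Gaussian means and holds locally for scalar exponential families. They observed that a small enough factor can make a non-convergent iteration converge.

We ask how small is small enough when the components also have unknown shape. Since $\beta_k\le 1/(T+1)$ with

$$T=\frac{\gamma\,\pi_{\min}}{1-\gamma},$$

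we state the answer in terms of $T$. The contributions are as follows.

- For Gaussian mixtures with all parameters unknown, we prove global convergence once $T\ge\max\{K-2+11/\sqrt K,\,120\}$. We construct attracting spurious fixed points for every $T<K-2$.
- For every weight vector with $K\ge3$, we show that the critical unlabeled fraction has order $\pi_{\min}/K$. We also bound the effect of the dimension from both sides.
- We give one classical exponential family in which three balanced components can trap EM for every $\gamma<1$. Thus families that share the coefficient (1) can behave very differently away from the truth.

The ascent property and local convergence of EM go back to Dempster *et al.* [2], Wu [3], and Redner and Walker [4]. Balakrishnan *et al.* [5] gave quantitative local guarantees. For two balanced Gaussians with known covariance, global analyses are due to Xu *et al.* [6] and Daskalakis *et al.* [7]. Jin *et al.* [8] found bad local maxima with three components. Our constructions share their strategy of perturbing a limit in which assignments become hard. Recently, Balanov and Bendory [9] proved global convergence with free weights for univariate mixtures with known common variance.

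In the semi-supervised setting, Nigam *et al.* [10] proposed down-weighting the unlabeled data. Corduneanu and Jaakkola [11] traced the fixed points of EM, in mean parameters, as this weight varies. The convergence theorems of [1, Thm. 3] and Wang *et al.* [12] concern two components with known covariance. Li *et al.* [13] allow two unknown covariances and study the Jacobian of the iteration, which gives local information. We know of no earlier label threshold for global convergence with unknown covariances.

## II. Expectation Maximization and Maximum Likelihood

The label $X$ equals $k\in\{1,\dots,K\}$ with probability $\pi_k>0$. Given $X=k$, the observation $Y$ has density $P_k$. A parameter $\theta$ consists of positive weights $w_k$ that sum to one and fitted densities $Q_k$. The true parameter is $\theta_*=(\pi_k,P_k)_k$, and $\mathbb E$ denotes expectation under it.

### A. Maximum likelihood estimation

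Take $m$ labeled and $n$ unlabeled samples, with $m,n\to\infty$ and $m/(m+n)\to\gamma\in(0,1)$. The normalized log-likelihood tends to

$$\mathcal L(\theta)=\gamma\,\mathbb E\log[w_XQ_X(Y)]+(1-\gamma)\,\mathbb E\log\sum_kw_kQ_k(Y).$$

### B. Expectation Maximization

The E-step computes $q_k=w_kQ_k/\sum_lw_lQ_l$ and $c_k=\mathbb E\,q_k(Y)$. The M-step returns the maximizer $M_\gamma(\theta)$, over $\theta'$, of

$$\gamma\,\mathbb E\log[w'_XQ'_X(Y)]+(1-\gamma)\sum_k\mathbb E\big[q_k(Y)\log (w'_kQ'_k(Y))\big].$$

EM *converges globally* if the iterates $\theta^{t+1}=M_\gamma(\theta^t)$ tend to $\theta_*$ for every $\theta^0$.

## III. Model

### A. Exponential family mixture model

Let $S(y)$ be the sufficient statistic of the component family, with a constant coordinate $1$ included. Put $W_k=w_k\mathbb E_{Q_k}S$ and $W_k^*=\pi_k\mathbb E_{P_k}S$. In both families below the M-step matches moments:

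$$W_k^+=\gamma W_k^*+(1-\gamma)\,\mathbb E[q_k(Y)S(Y)].\tag{2}$$

### B. Gaussian mixture model

Here $P_k$ and $Q_k$ are arbitrary nondegenerate Gaussians on $\mathbb R^d$. Write $Z=(1,Y)$ and $S=ZZ^\top$. The *moment matrix* of a density is the expectation of $ZZ^\top$ under it. Let $B_k$ and $\Theta_k$ be the moment matrices of $P_k$ and $Q_k$, and let $A_k=\mathbb E[q_kZZ^\top]/c_k$. Then (2) reads

$$w_k^+=\gamma\pi_k+(1-\gamma)c_k,\qquad \Theta_k^+=(1-\beta_k)B_k+\beta_kA_k,\tag{3}$$

with $\beta_k$ as in (1). By the Schur complement formula,

$$-2\log Q_k(Y)=Z^\top\Theta_k^{-1}Z+\log\det\Theta_k+\text{const}.\tag{4}$$

### C. Inverse Gaussian mixture model

The inverse Gaussian law $IG(\mu,\kappa)$ has mean $\mu$ and density

$$\sqrt{\frac{\kappa}{2\pi y^3}}\;\exp\Big(-\frac{\kappa}{2y}-\kappa\Big[\frac{y}{2\mu^2}-\frac1\mu\Big]\Big),\qquad y>0.$$

In this model each component has three independent inverse Gaussian coordinates, with $\kappa=1$ and unknown means. Here $S(y)=(1,y)$.

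## IV. Main Results

**Theorem 1.** *Consider the Gaussian mixture model with $T\ge120$. Suppose that at least one of the following holds:*

1. *$T\ge K-2+11/\sqrt K$;*
2. *$T\ge\max\{2\sqrt d,\ 20\log(2K)\}$.*

*Then $\theta_*$ is the only fixed point of $M_\gamma$. EM converges globally, and $\limsup_t\|\theta^t-\theta_*\|^{1/t}\le1-\gamma$.*

For the converse, let $K\ge3$. Call a fixed point a *trap* if it attracts all nearby initializations and, for some cyclic numbering of the classes, $\mathbb E_{P_j}q_{j+1}\ge0.99$ for every $j$. A trap is a strict local maximum of $\mathcal L$, because EM increases $\mathcal L$. It differs from $\theta_*$, where $\sum_j\pi_j\mathbb E_{P_j}q_{j+1}=\mathbb E\sum_jq_jq_{j+1}\le1/2$.

**Theorem 2.** *Let $K\ge3$.*

1. *For any $\pi$ and $\gamma$ with $T<(K-2)\pi_{\max}$, some Gaussian mixture with weights $\pi$ has a trap. Its components are distinct and centered, with diagonal covariances.*
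2. *For any $\pi$ and $\gamma$ with $T<(K-2)/4$, some Gaussian mixture with weights $\pi$ has a fixed point other than $\theta_*$. Here several classes may have the same distribution.*
3. *For every value $T\ge1$, there is a Gaussian mixture with a trap, with $K=\lceil12T\rceil$ and $d\le CT^2\log(2T)$. The constant $C$ is absolute.*

Item 3 shows that $\sqrt d$ in Theorem 1 is optimal up to a factor of order $\sqrt{\log d}$.

Let $T^*(\pi)$ be the least number such that, whenever $T>T^*(\pi)$, EM converges globally for all Gaussian mixtures with weights $\pi$ in all dimensions. The two theorems give the following bounds.

**Corollary 1.** *For $K\ge3$ and every $\pi$,*

$$\frac{K-2}{4}\le T^*(\pi)\le\max\{K-1,120\}.$$

*Hence the critical value of $1-\gamma$ has order $\pi_{\min}/K$. For $K\ge121$,*

$$K-2\le\sup_\pi T^*(\pi)\le K-2+\frac{11}{\sqrt K}.$$

**Theorem 3.** *For every $\gamma<1$, some inverse Gaussian mixture with three equally weighted components has a trap.*

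## V. Conclusion and Discussion

For Gaussian mixtures with many components, $T\ge K-1$ guarantees global convergence. This is the condition that the coefficient (1) be at most $1/K$ for every possible $c_k$. The value $1/K$ cannot be replaced by anything larger than $1/(K-1)$. In particular, no fixed labeled fraction is safe.

**Example 1.** Label 99% of the samples. By Theorem 2, a trap exists for some mixture with weights $(0.005,0.005,0.99)$. One also exists for some mixture of $102$ equally weighted Gaussians.

Down-weighting the unlabeled data as in [10] changes only the effective $\gamma$, so the results also determine the safe weight. They concern population EM and worst-case initialization, and the rate in Theorem 1 is asymptotic. We have not optimized the constant $120$, and the exact threshold for small $K$ remains open.

## VI. Proof of Theorem 1

We show that a badly fitted component must draw unlabeled data from another badly fitted class. This produces a cycle, of some length $L$. Each direction in which a fitted component is much wider than its class costs about $T+2$ units of divergence. A volume comparison shows that the whole cycle can recover only about $L$ units per direction.

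Both cases of the theorem imply $T\ge20\log(2K)$, since $K\le T+2$ in the first. Also $\gamma\ge1/2$.

### A. Matrix inequalities

Let $\varphi(\nu)=\nu-1-\log\nu$. For positive definite $A,B$, put $\mathcal D(A,B)=\sum_i\varphi(\nu_i)\ge0$, where the $\nu_i$ are the eigenvalues of $B^{-1}A$. If a density $R$ has moment matrix $G$ and a Gaussian $Q$ has moment matrix $\Theta$, then

$$\mathcal D(G,\Theta)\le2\,\mathrm{KL}(R\|Q),\tag{5}$$

with equality for Gaussian $R$. This follows from (4) and the maximum entropy property of Gaussians.

**Lemma 1.** *(a) If $H$ is symmetric, $\|H\|_{\rm op}\le1$ and $0<s\le1/2$, then*

$$s\operatorname{tr}\big[H(B^{-1/2}AB^{-1/2}-I)\big]\le\mathcal D(A,B)+s^2\|H\|_{\rm F}^2.$$

*(b) Let $F$ be a subspace of dimension $r$. Put $\Psi(A)=-\log\det(A^{-1}|_F)$, where the bar denotes restriction of a quadratic form. Then*

$$-r-\mathcal D(A,B)\le\Psi(A)-\Psi(B)\le\sqrt{2r\,\mathcal D(A,B)}.$$

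*Proof.* (a) With $\bar A=B^{-1/2}AB^{-1/2}$,

$$0\le\mathcal D(\bar A,(I-sH)^{-1})=\mathcal D(A,B)-s\operatorname{tr}(H\bar A)-\log\det(I-sH).$$

Now use $-\log(1-u)\le u+u^2$ for $|u|\le1/2$.

(b) The difference is the sum of the logarithms of the eigenvalues of $B^{-1}|_F$ relative to $A^{-1}|_F$. By interlacing, it lies between the sums of the $r$ smallest and the $r$ largest $\log\nu_i$. For the lower bound use $\log\nu\ge-1-\varphi(\nu)$. For the upper bound use $(\log\nu)^2\le2\varphi(\nu)$ for $\nu\ge1$, and Cauchy–Schwarz. ∎

### B. Fixed points near the truth

Let $\theta$ be a fixed point. Define

$$\Lambda_k=\Theta_k^{-1/2}B_k\Theta_k^{-1/2},\qquad \Delta_k=\|I-\Lambda_k\|_{\rm F}^2,\qquad D_k=\mathcal D(B_k,\Theta_k),$$

$$o_k=\frac{\beta_k}{1-\beta_k}=\frac{(1-\gamma)c_k}{\gamma\pi_k}\le\frac{c_k}T,$$

$$\chi_k(G)=\operatorname{tr}\big[(I-\Lambda_k)(\Theta_k^{-1/2}G\Theta_k^{-1/2}-I)\big].$$

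By (3), $\Theta_k^{-1/2}A_k\Theta_k^{-1/2}-I=(I-\Lambda_k)/o_k$. Therefore

$$0\prec\Lambda_k\preceq(1+o_k)I,\qquad\chi_k(A_k)=\Delta_k/o_k.\tag{6}$$

In particular $\|I-\Lambda_k\|_{\rm op}\le1$.

Call $k$ *distorted* if $\Delta_k\ge1/2$. If $k$ is not distorted, every eigenvalue $\lambda$ of $\Lambda_k$ exceeds $1/4$. Then $\varphi(\lambda)\le(1-\lambda)^2/\lambda$ gives

$$D_k\le4\Delta_k<2.\tag{7}$$

**Lemma 2.** *If no component is distorted, then $\theta=\theta_*$.*

*Proof.* Let $p_Y=\sum_k\pi_kP_k$. The joint law $q_k(y)p_Y(y)$ has the same conditional law of $X$ given $Y$ as the fitted law $w_kQ_k(y)$. Its divergence from the fitted law therefore equals that of the $Y$-marginals. By data processing, this is at most the divergence of the true joint law from the fitted law. The chain rule and (5) give

$$2\,\mathrm{KL}(c\|w)+\sum_kc_k\mathcal D(A_k,\Theta_k)\le2\,\mathrm{KL}(\pi\|w)+\sum_k\pi_kD_k.\tag{8}$$

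Lemma 1(a) with $s=1/2$, together with (6), (7) and $\gamma/(1-\gamma)\ge120$, yields

$$c_k\mathcal D(A_k,\Theta_k)\ge\frac{c_k\Delta_k}{4o_k}\ge30\pi_k\Delta_k\ge2\pi_kD_k.$$

By (3), $(1-\gamma)(c_k-w_k)=\gamma(w_k-\pi_k)$ and $\max\{c_k,w_k\}\le w_k/(1-\gamma)$. Hence

$$\mathrm{KL}(c\|w)\ge\sum_k\frac{(c_k-w_k)^2}{2\max\{c_k,w_k\}}\ge\frac{\gamma^2}{2(1-\gamma)}\sum_k\frac{(\pi_k-w_k)^2}{w_k}\ge2\,\mathrm{KL}(\pi\|w).$$

The left side of (8) is thus at least twice the right side. So the right side vanishes. ∎

### C. Every distorted component has a distorted predecessor

The part of class $j$ assigned to component $k$ has mass $f_{jk}=\pi_j\mathbb E_{P_j}q_k>0$ and density $R_{jk}=\pi_jq_kP_j/f_{jk}$. Let $G_{jk}$ be its moment matrix, so that $A_k=\sum_j(f_{jk}/c_k)G_{jk}$. Define the nonnegative numbers

$$\ell_{jk}=\log\frac{\pi_j}{f_{jk}},\qquad h_{jk}=\log\frac2{f_{jk}},\qquad\sigma_k=\frac T{8\sqrt{c_k}}.$$

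Since $q_k\le1$, (5) gives

$$\mathcal D(G_{jk},B_j)\le2\ell_{jk}.\tag{9}$$

Next, $q_k\le w_kQ_k/(w_jQ_j)$ and $w_j\ge\pi_j/2$. Thus $R_{jk}/Q_k\le(2/f_{jk})P_j/Q_j$ pointwise. Take logarithms and integrate against $R_{jk}$. By (4) and (5),

$$\mathcal D(G_{jk},\Theta_k)\le2h_{jk}+D_j+\operatorname{tr}\big[(\Theta_j^{-1}-B_j^{-1})(G_{jk}-B_j)\big].$$

Apply Lemma 1(a) to the trace, with $s=16/T$ and $H=B_j^{1/2}\Theta_j^{-1}B_j^{1/2}-I$. This $H$ has the eigenvalues of $\Lambda_j-I$. Using (9) and $2/s\le\sigma_k$, we obtain

$$\mathcal D(G_{jk},\Theta_k)\le D_j+\frac{16}T\Delta_j+\sigma_k\ell_{jk}+2h_{jk}.\tag{10}$$

**Lemma 3.** *For every distorted $k$ there is a distorted $j$, possibly equal to $k$, with*

$$e_{jk}:=\chi_k(G_{jk})-2\sigma_k\ell_{jk}-4h_{jk}\ \ge\ T\Delta_k+\frac T5\Big(\frac1{c_k}-2\Big).\tag{11}$$

*Proof.* Put $u=1/c_k\ge1$ and average over $j$ with weights $f_{jk}/c_k$. Since $\chi_k$ is affine, (6) shows that $\chi_k(G_{jk})$ has average at least $Tu\Delta_k$. By Jensen's inequality, the averages of $\ell_{jk}$ and $h_{jk}$ are at most $\log u$ and $\log(2Ku)$.

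We have $\log u\le\sqrt u\log u\le u-1$ and $4\log(2K)\le T/5$. So the average of $e_{jk}$ is at least

$$T\Delta_k+(u-1)\Big(T\Delta_k-\frac T4-4\Big)-\frac T5\ \ge\ T\Delta_k+\frac T5(u-2).$$

Hence some $j$ satisfies (11).

Lemma 1(a) with $s=1/2$ gives $\mathcal D(G_{jk},\Theta_k)\ge\chi_k(G_{jk})/2-\Delta_k/4$. Combining this with (10) and (11),

$$D_j+\Delta_j\ge\frac{e_{jk}}2-\frac{\Delta_k}4\ge\frac{3T}{20}-\frac18>17.$$

By (7), $j$ is distorted. ∎

### D. Cycles are impossible

Suppose that some component is distorted. Following predecessors from Lemma 3 gives a cycle $\mathcal C$ of $L$ distinct distorted components, with $1\le L\le K$.

Call an eigenvalue $\lambda$ of $\Lambda_k$ *small* if $\lambda\le T^{-2}$. Let $U_k$ be the sum of $\log(1/\lambda)$ over the small eigenvalues. Let $F_k$ be the image under $\Theta_k^{1/2}$ of the span of their eigenvectors. We use Lemma 1(b) with

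$$F=\sum_{k\in\mathcal C}F_k,\qquad r=\dim F.$$

Note that $r\le d+1$, and that $r$ is at most the number of small eigenvalues on the cycle.

Define the reflected matrix $\widetilde\Theta_k=\Theta_kB_k^{-1}\Theta_k$. Expanding traces and determinants gives, for every positive definite $G$,

$$\mathcal D(G,\Theta_k)=\mathcal D(G,\widetilde\Theta_k)+\chi_k(G)-D_k.\tag{12}$$

For $k\in\mathcal C$ we also have

$$\Psi(\widetilde\Theta_k)-\Psi(B_k)\ge2U_k-2ro_k.\tag{13}$$

To see this, use coordinates in which $\Theta_k=I$. The forms $B_k^{-1}$ and $\widetilde\Theta_k^{-1}$ become $\Lambda_k^{-1}$ and $\Lambda_k$. The splitting $F=F_k\oplus(F\cap F_k^\perp)$ is orthogonal for both forms. The first summand contributes $2U_k$ to (13). The second contributes at least $-2r\log(1+o_k)$, because $\Lambda_k^{-1}\succeq(1+o_k)^{-2}\Lambda_k$.

Let $j$ be the predecessor of $k$ on the cycle. Lemma 1(b) and (9) give

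$$\mathcal D(G_{jk},\widetilde\Theta_k)\ge\Psi(\widetilde\Theta_k)-\Psi(G_{jk})-r,$$

$$\Psi(G_{jk})-\Psi(B_j)\le2\sqrt{r\ell_{jk}}\le r/\sigma_k+\sigma_k\ell_{jk}.$$

Insert these bounds and (13) into (12), and compare with (10). The result is

$$e_{jk}\le D_j+D_k+\frac{16}T\Delta_j-2U_k+\Psi(B_j)-\Psi(B_k)+r\Big(1+\frac1{\sigma_k}+2o_k\Big).$$

Now sum over the cycle, so that the $\Psi$ terms cancel. Since $\sum_{\mathcal C}c_k\le1$, we have $\sum_{\mathcal C}1/c_k\ge L^2$, $\sum_{\mathcal C}\sqrt{c_k}\le\sqrt L$ and $\sum_{\mathcal C}o_k\le1/T$. With (11) we obtain

$$J+\frac T5L(L-2)\le r\Big(L+\frac{8\sqrt L+2}T\Big),\tag{14}$$

where

$$J=\sum_{k\in\mathcal C}\Big[\Big(T-\frac{16}T\Big)\Delta_k-2D_k+2U_k\Big].$$

We bound $J$ one eigenvalue at a time. A small eigenvalue contributes

$$(T-16/T)(1-\lambda)^2+2(1-\lambda)\ge T+2-19/T.$$

For the other eigenvalues, note that

$$\frac{\varphi(\lambda)}{(1-\lambda)^2}=\int_0^1\frac{1-v}{(1+v(\lambda-1))^2}\,dv$$

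decreases in $\lambda$. It is therefore at most $3\log T$ for $\lambda>T^{-2}$. Such an eigenvalue contributes at least $(T-16/T-6\log T)(1-\lambda)^2\ge\frac T2(1-\lambda)^2$. Consequently

$$J\ge r\Big(T+2-\frac{19}T\Big)\qquad\text{and}\qquad J\ge\frac T2\sum_{k\in\mathcal C}\Delta_k\ge\frac T4.\tag{15}$$

If $L=1$, then (14) and (15) give $J\le T/5+2r\le(4/5+2/T)J<J$, which is impossible. So $L\ge2$. Then (14) forces $r\ge1$, and

$$0\le\frac T5L(L-2)\le r\Big(L-2-T+\frac{8\sqrt L+21}T\Big).\tag{16}$$

The last bracket is negative when $L\le T$. Hence $K\ge L>T\ge120$, and so $8\sqrt L+21\le10\sqrt L$.

In case 1 we have $T\ge K-2>10K/11$. Then (16) gives $T\le K-2+10\sqrt K/T<K-2+11/\sqrt K$, a contradiction.

In case 2, the bracket in (16) is at most $\frac65L-T\le\frac{9L^2}{25T}$, while $\frac T5L(L-2)>\frac9{50}TL^2$. Thus $T^2<2r\le2(d+1)\le4d$, again a contradiction.

So no component is distorted, and $\theta=\theta_*$ by Lemma 2.

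### E. Convergence and rate

After one step, (2) gives $\gamma\pi_kB_k\preceq W_k\preceq\sum_j\pi_jB_j$. The iterates therefore stay in a compact subset of the parameter space, on which $M_\gamma$ and $\mathcal L$ are continuous. The M-step has a unique maximizer, so $\mathcal L(M_\gamma(\theta))>\mathcal L(\theta)$ unless $\theta$ is fixed. Since $\mathcal L(\theta^t)$ converges, every limit point is fixed. Hence $\theta^t\to\theta_*$.

For the rate we use the missing information formula of [2]. The $W_k$ are mean parameters of the joint exponential family of $(X,Y)$. Let $V$ be a minimal sufficient statistic of that family. Differentiating (2) at $\theta_*$ gives the Jacobian

$$(1-\gamma)\,\mathbb E[\operatorname{Cov}(V\mid Y)]\operatorname{Cov}(V)^{-1}.$$

By the law of total covariance, its eigenvalues lie in $[0,1-\gamma]$. This gives the stated rate. ∎

## VII. Proof of Theorem 2

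Indices are taken modulo $K$. If every unlabeled sample of class $j$ were assigned to component $j+1$, the update (2) would return

$$W_k^\circ=\gamma W_k^*+(1-\gamma)W_{k-1}^*.$$

The next lemma produces a trap near this point, in either model.

**Lemma 4.** *Choose norms $\|\cdot\|_k$ and $0<\varrho\le1/100$. Let $\mathcal N$ be the set of $W$ with $\sum_kw_k=1$ and $\max_k\|W_k-W_k^\circ\|_k\le\varrho$, and assume that it lies in the parameter space. Let $g_k(y)\ge1$ have finite second moment under each $P_j$. Assume that $g_k(y)$ bounds both $\|S(y)\|_k$ and the norm of the derivative of $W_k\mapsto\log(w_kQ_k(y))$ on $\mathcal N$. Put*

$$\Xi_j=\sum_{l\ne j+1}q_l\,(g_l+g_{j+1})^2.$$

*If $\mathbb E_{P_j}\Xi_j\le\varrho$ for all $j$ and all $W\in\mathcal N$, then $\mathcal N$ contains a trap.*

*Proof.* We have

$$W_k^+-W_k^\circ=(1-\gamma)\sum_j\pi_j\mathbb E_{P_j}\big[(q_k-\mathbf 1_{k=j+1})S\big]$$

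and $|q_k-\mathbf 1_{k=j+1}|\,g_k\le\Xi_j$. So $M_\gamma$ maps $\mathcal N$ into its relative interior.

The derivative of $q_kS$ in a unit direction has norm at most $\sum_{l\ne k}q_kq_l(g_k+g_l)^2$. For $k=j+1$ this is at most $\Xi_j$. For $k\ne j+1$, the term $l=j+1$ is at most $\Xi_j$, and the remaining terms sum to at most $2\sum_{l\ne j+1}q_lg_l^2\le2\Xi_j$. Hence $M_\gamma$ is $3\varrho$-Lipschitz on the convex set $\mathcal N$. Its fixed point there is attracting and satisfies $\mathbb E_{P_j}(1-q_{j+1})\le\varrho$. ∎

### A. Item 1)

**Parameters.** Number the classes so that $\pi_1=\pi_{\min}$ and $\pi_K=\pi_{\max}$. At $W^\circ$ we have $\Theta_k^\circ=(1-\beta_k)B_k+\beta_kB_{k-1}$, where $\beta_k$ is (1) with $c_k=\pi_{k-1}$. In particular $1/\beta_1=1+T/\pi_{\max}<K$. Let

$$b=\max_k\max\{1/\beta_k,\,1/(1-\beta_k)\}.$$

By hypothesis we can choose $a\ge2$ and $\delta_0\in(0,1]$ with

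$$K\delta_0\le K-2-\frac T{\pi_{\max}}-\frac{K-1}a.\tag{17}$$

For a sufficiently large absolute constant $C_0$, take an integer $N$ with

$$N\ge\frac1{\pi_{\min}},\qquad\frac N{\log N}\ge C_0\,\frac{(a+K)^2+b}{\delta_0^2}.\tag{18}$$

The components will be centered, with $d=N+K$ independent coordinates.

**The first $N$ coordinates.** Here class $k\in\{1,\dots,K\}$ has variance $s_k=a^k$. The fitted variance at $W^\circ$ is $v_k=(1-\beta_k)s_k+\beta_ks_{k-1}$, with $s_0=s_K$. Put

$$\delta_j=\log\frac{v_j}{v_{j+1}}+s_j\Big(\frac1{v_j}-\frac1{v_{j+1}}\Big).$$

This is twice the mean log-likelihood advantage, per coordinate, of component $j+1$ over component $j$ on class $j$. Since $v_k\le s_k$ for $k\ge2$ and $v_1\ge\beta_1s_K$,

$$\sum_j\delta_j=\sum_k\frac{s_k-s_{k-1}}{v_k}\ge(K-1)\Big(1-\frac1a\Big)-\frac1{\beta_1}\ge K\delta_0.$$

Thus the average $\delta$ of the $\delta_j$ is at least $\delta_0$. Also $s_j/v_j\le a$ and $s_j/v_{j+1}\le K$, so $|\delta_j|\le K\log a+a+K\le N$.

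**The last $K$ coordinates.** These spread the advantage evenly around the cycle. Choose $\tau_1,\dots,\tau_K$ with

$$\tau_{j+1}-\tau_j=N(\delta-\delta_j),\qquad\min_k\tau_k=N.$$

This is possible because the increments sum to zero. We have $\tau_k\le N^3$.

In coordinate $N+k$, give classes $k-1$ and $k$ variance $e^{-\tau_k}$, and give all other classes variance $1$. Component $k$ then has fitted variance $e^{-\tau_k}$ in that coordinate. Since $K\ge3$, every other component has fitted variance in $[1/b,1]$ there.

Let $u_l=Z^\top(\Theta_l^\circ)^{-1}Z$. Up to a common constant, $-2\log(w_l^\circ Q_l^\circ)$ equals

$$\psi_l=u_l+N\log v_l-\tau_l+\zeta_l,\qquad|\zeta_l|\le2K\log N,$$

where $\zeta_l$ collects the weight and the remaining log-variances. In particular $|\psi_l-u_l|\le2N^3$.

**The neighborhood.** Take $\|H\|_k=\|(W_k^\circ)^{-1/2}H(W_k^\circ)^{-1/2}\|_{\rm op}$ and $\varrho=N^{-2}$. By (4),

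$$\log(w_kQ_k)=\frac{d+3}2\log w_k-\frac12\log\det W_k-\frac{w_k}2Z^\top W_k^{-1}Z+\text{const},$$

where $w_k$ is the top left entry of $W_k$. On $\mathcal N$, a unit direction $H$ satisfies $-2W_k\preceq H\preceq2W_k$, and $w_kZ^\top W_k^{-1}Z\le3u_k$. The derivative therefore has norm at most $2d+4+6u_k\le6(u_k+d)$. Also $\|ZZ^\top\|_k=u_k/w_k^\circ\le Nu_k$. So we may take $g_k=6N(u_k+d)$.

The derivative bound shows that, throughout $\mathcal N$,

$$q_l\le\exp\Big\{-\frac{\psi_l-\psi_{j+1}}2+6\varrho(u_l+u_{j+1}+2d)\Big\}\le\exp\Big\{-\frac{u_l}4+u_{j+1}+3N^3\Big\}.\tag{19}$$

**The assignments.** Fix $j$, let $Y\sim P_j$, and let $\xi$ be $Y$ with its coordinates standardized. Since $\Theta_j^\circ,\Theta_{j+1}^\circ\succeq B_j/b$,

$$u_j,\,u_{j+1}\le b(1+|\xi|^2).\tag{20}$$

For an absolute constant $C_1$, standard Gaussian estimates show that the following event has probability at least $1-N^{-50}$:

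$$\Big|\sum_{i\le N}\xi_i^2-N\Big|\le C_1\sqrt{N\log N},\qquad e^{-N/2}\le\xi_{N+k}^2\le C_1\log N\ \text{ for all }k.$$

We claim that on this event $q_l\le N^{-50}$ for every $l\ne j+1$. First note that $u_j,u_{j+1}\le2N^2$ there, by (20).

If $l\notin\{j,j+1\}$, class $j$ has variance $1$ in coordinate $N+l$. Then $u_l\ge e^{\tau_l}\xi_{N+l}^2\ge e^{N/2}$, and the second bound in (19) proves the claim.

For $l=j$, note that classes $j$ and $j+1$ differ in only two of the last $K$ coordinates. The last $K$ coordinates therefore contribute at most $C_1(K+2b)\log N$ to $u_{j+1}$. By the choice of the $\tau_k$ and by (18),

$$\psi_j-\psi_{j+1}\ge N\delta-C_1(a+K)\sqrt{N\log N}-\big(C_1(K+2b)+4K\big)\log N\ge\frac{N\delta_0}2\ge\sqrt N.$$

The first bound in (19) now proves the claim. Hence $\mathbb E_{P_j}q_l\le2N^{-50}$ for all $l\ne j+1$.

Finally, (19) and $q_l\le1$ imply $q_lu_l^4\le C(u_{j+1}+N^3)^4$ everywhere, with $C$ absolute. With (20), this gives $\mathbb E_{P_j}[q_l(g_l+g_{j+1})^4]=O(N^{16})$. By Cauchy–Schwarz,

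$$\mathbb E_{P_j}\Xi_j=O(K\cdot N^{-25}\cdot N^{8})\le\varrho.$$

All implied constants are absolute, so the last inequality holds for large $C_0$. Lemma 4 gives a trap. ∎

### B. Item 2)

Merge the $\lfloor K/2\rfloor$ heaviest classes. The new weight vector $\pi'$ has $K'=\lceil K/2\rceil+1\ge3$ entries and the same minimum. Moreover,

$$(K'-2)\pi'_{\max}\ge\frac{(\lceil K/2\rceil-1)\lfloor K/2\rfloor}K\ge\frac{K-2}4>T.$$

Item 1 gives a trap for $\pi'$. Now split the merged class into its original classes. Give each of them the same true Gaussian and the same fitted Gaussian, and divide the fitted weight in proportion to the $\pi_k$. The responsibilities and both sides of (2) split in the same proportions. The result is a fixed point different from $\theta_*$. ∎

### C. Item 3)

Let $K=\lceil12T\rceil$ and $\pi_k\propto\max\{1/K,\,2^{k-K}\}$, and choose $\gamma$ to give the prescribed $T$. The normalizing sum lies in $[1,3]$. Hence $\pi_K\ge1/3$ and $\pi_1\ge1/(3K)$. Also $1\le\pi_k/\pi_{k-1}\le2$ for $k\ge2$.

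It follows that $1/\beta_k\le1+6KT$ and $1/(1-\beta_k)\le1+1/T$, so $b\le K^2$. Condition (17) holds with $a=4$ and $\delta_0=1/3$, because its right side is at least $K/2-2\ge K/3$. Thus (18) can be met with $N=O(K^2\log K)$. ∎

## VIII. Proof of Theorem 3

If $Y\sim IG(\mu/N,1)$, then $NY\sim IG(\mu,N)$. The latter is also the law of the average of $N$ independent $IG(\mu,1)$ variables [14]. EM commutes with this rescaling. So it suffices to find a trap when all coordinates have $\kappa=N$, for some integer $N$.

For $x\in(0,1)$ take the class means

$$\mu_1=(1,x^2,x),\qquad\mu_2=(x^2,x,1),\qquad\mu_3=(x,1,x^2).$$

At $W^\circ$ the weights are equal and the fitted means are $\vartheta_k=\gamma\mu_k+(1-\gamma)\mu_{k-1}$. Up to a term that does not depend on $k$,

$$-\frac1N\log Q_k(y)=\sum_{i=1}^3\Big(\frac{y_i}{2\vartheta_{k,i}^2}-\frac1{\vartheta_{k,i}}\Big).\tag{21}$$

By cyclic symmetry, $\sum_i1/\vartheta_{k,i}$ does not depend on $k$. Likewise $\Gamma_{jk}=\sum_i\mu_{j,i}/\vartheta_{k,i}^2$ depends only on $k-j$ modulo $3$. We have $\vartheta_{2,1}\ge1-\gamma$, $\gamma x\le\vartheta_{2,2}\le x$ and $\vartheta_{2,3}\ge\gamma$. Therefore

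$$\Gamma_{12}\le\frac1{(1-\gamma)^2}+\frac2{\gamma^2},\qquad\Gamma_{22},\,\Gamma_{32}\ge\frac1x.$$

Fix $x$ so small that the second bound exceeds the first. Then at $y=\mu_j$, the expression (21) is uniquely minimized by $k=j+1$.

Use Euclidean norms in Lemma 4. By continuity there are $\varrho\in(0,1/100]$ and $\eta,C>0$, independent of $N$, such that $q_l(y)\le Ce^{-\eta N}$ whenever $l\ne j+1$, $W\in\mathcal N$ and $|y-\mu_j|\le\eta$. After enlarging $C$, we may take $g_k(y)=CN(1+|y|)$.

Under $P_j$, the vector $Y$ is an average of $N$ independent copies of a fixed vector whose moment generating function is finite near zero. Its moments are therefore bounded uniformly in $N$, and $P_j(|Y-\mu_j|>\eta)$ is exponentially small. By Cauchy–Schwarz, $\sup_{\mathcal N}\mathbb E_{P_j}\Xi_j\to0$ as $N\to\infty$. Lemma 4 gives a trap for large $N$. ∎

## References

[1] E. Sula and L. Zheng, "On the semi-supervised expectation maximization," arXiv:2211.00537, 2022.

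[2] A. P. Dempster, N. M. Laird, and D. B. Rubin, "Maximum likelihood from incomplete data via the EM algorithm," *J. Royal Statistical Society B*, vol. 39, 1977.

[3] C. F. J. Wu, "On the convergence properties of the EM algorithm," *Annals of Statistics*, vol. 11, 1983.

[4] R. A. Redner and H. F. Walker, "Mixture densities, maximum likelihood and the EM algorithm," *SIAM Review*, vol. 26, 1984.

[5] S. Balakrishnan, M. J. Wainwright, and B. Yu, "Statistical guarantees for the EM algorithm: From population to sample-based analysis," *Annals of Statistics*, vol. 45, 2017.

[6] J. Xu, D. Hsu, and A. Maleki, "Global analysis of expectation maximization for mixtures of two Gaussians," in *NeurIPS*, 2016.

[7] C. Daskalakis, C. Tzamos, and M. Zampetakis, "Ten steps of EM suffice for mixtures of two Gaussians," in *COLT*, 2017.

[8] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. I. Jordan, "Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences," in *NeurIPS*, 2016.

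[9] A. Balanov and T. Bendory, "Global convergence of EM for univariate Gaussian mixtures with free weights," arXiv:2612.34252, 2026.

[10] K. Nigam, A. McCallum, S. Thrun, and T. Mitchell, "Text classification from labeled and unlabeled documents using EM," *Machine Learning*, vol. 39, 2000.

[11] A. Corduneanu and T. Jaakkola, "Continuation methods for mixing heterogeneous sources," in *UAI*, 2002.

[12] T. Wang, E. Dobriban, M. Gataric, and R. J. Samworth, "Sharp-SSL: Selective high-dimensional axis-aligned random projections for semi-supervised learning," arXiv:2304.09154, 2023.

[13] X. Li, J. Zhou, and H. Wang, "Gaussian mixture model with rare events," arXiv:2405.16859, 2024.

[14] M. C. K. Tweedie, "Statistical properties of inverse Gaussian distributions. I," *Annals of Mathematical Statistics*, vol. 28, 1957.
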